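\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ptwo}{\mathcal{P}_2(\R^d)}
\newcommand{\SBB}{\mathsf{SBB}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of Gaussian Projection\\
for Schr\"odinger--Bass Bridge Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

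\begin{document}
\maketitle

\begin{abstract}
Barycenters built on the Schr\"odinger--Bass Bridge (SBB) average probability
measures by steering both the drift and the volatility of a diffusion. The main
theorem of Nguyen, Nguyen, Ishwar and Aeron states that the SBB cost of reaching
a Gaussian target does not increase when the source is replaced by the Gaussian
with the same mean and covariance. Their proof rests on the equivalence between
SBB and a static weak transport problem. In this paper, we prove the theorem
directly from the definition of the cost, using one linear regression and one
scalar completion of squares. The proof covers all parameter values and singular
covariances without approximation, and it allows both marginals to be replaced
at once. As a result, the encoder, decoder, symmetric and Markovian barycenters
of Gaussian measures can all be chosen Gaussian. The encoder case had been left
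open.
\end{abstract}

\section{INTRODUCTION}

A barycenter summarizes several probability measures by one measure that
minimizes a weighted transport cost. This is an infinite-dimensional problem, so
it is useful to know when Gaussian inputs have a Gaussian barycenter: only a mean
and a covariance then remain to be found. \citet{nguyen} recently introduced
barycenters for the Schr\"odinger--Bass Bridge (SBB), a directed cost that
charges a process for its drift and for the deviation of its volatility from a
reference value. Their main result, the Gaussian projection theorem
\citep[Theorem~6.2]{nguyen}, is the inequality
\begin{equation}\label{eq:original}
\SBB(\mu^G,\nu)\le\SBB(\mu,\nu)\qquad\text{for every Gaussian }\nu,
\end{equation}
where $\mu^G$ is the Gaussian with the mean and covariance of $\mu$. Their proof
starts from the static formulation of \citet{hpt}, which is itself the main
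theorem of that paper. It converts this into a problem over three random
variables by measurable selection, and then compares conditional relative
entropies. To obtain a Gaussian barycenter, they add a general existence theorem
that uses strong duality.

We show that these tools are not needed. Regress the terminal state of a
controlled process on its initial state. The predicted displacement is cheapest
along a straight line. In the eigenbasis of the residual covariance, the rest of
the action is a sum of $d$ scalar actions, and each is minimized by completing a
square. The scalar minimizers are Gaussian. Adding independent ones to the
straight line gives a Gaussian process with the same endpoint moments and no
larger action.

\paragraph{Main Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:original}, in the
two-sided form $\SBB(\mu^G,\nu^G)\le\SBB(\mu,\nu)$. From stochastic analysis it
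uses only It\^o's formula and the basic properties of the It\^o integral. The
whole proof is in Appendices~\ref{app:scalar} and~\ref{app:projection}.
\item We read off a finite-dimensional formula for the cost between Gaussians.
It gives a Gaussian minimizer for all four barycenter models, with no appeal to
duality or to a general existence theorem.
\item As an independent complement, we prove existence of barycenters for
arbitrary inputs, also without duality.
\end{itemize}

\section{RELATED WORK}

\paragraph{Gaussian lower bounds for transport costs.}
\citet{gelbrich} showed that replacing two measures by their moment-matched
Gaussians cannot increase their quadratic Wasserstein distance $W_2$.
\citet[Theorem~2.3]{delbarrio} obtained the analogue for entropic transport.
The property is not automatic for costs that involve a filtration: it fails for
the adapted Wasserstein distance \citep{gunasingam}.

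\paragraph{Covariance steering.}
Completing the square along a solution of a Riccati equation is a classical
method of linear-quadratic control. \citet{chen} use it to steer a diffusion of
fixed volatility between nondegenerate Gaussians, and \citet{halder} treat a
Wasserstein terminal penalty. Our scalar computation is an instance of this
method. Replacing a general control by an affine one with the same moments is
also standard; see \citet{balci} for discrete time. For SBB,
\citet[Theorem~6.4]{nguyen} regress the drift on the current state at every
time. That argument is stated for positive definite endpoint covariances, and it
inverts the covariance and solves a Lyapunov equation along the path. We regress
on the initial state only, which removes both steps.

\paragraph{Schr\"odinger--Bass Bridge.}
\citet{hlmpt} and \citet{hpt} establish duality for SBB and describe the optimal
process as the image of a Schr\"odinger bridge under a gradient map.
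\citet[Example~3.4]{hpt} use this description to compute the bridge between
Gaussians. The scalar minimizer below is the linear case of their construction
and is not new. Our auxiliary process $U$ plays the role of the intermediate
measure in the static cost of \citet{hpt}, which is the hidden terminal state of
\citet{nguyen}. Our contribution is the reduction of the projection theorem to
this scalar case, where optimality can be checked by hand.

\section{SCHR\"ODINGER--BASS BRIDGE (SBB)}

Fix $\beta,\eps,T>0$. A \emph{control} is a process
\[
X_t=X_0+\int_0^t\alpha_v\dd v+\int_0^t\sigma_v\dd W_v,\qquad 0\le t\le T,
\]
on a filtered probability space carrying a $d$-dimensional
$(\mathcal F_t)$-Brownian motion $W$. Here $X_0$ is $\mathcal F_0$-measurable,
and $\alpha_t\in\R^d$ and $\sigma_t\in\R^{d\times d}$ are progressively
measurable with finite action
\[
J(X)=\frac12\,\E\int_0^T\Bigl[\norm{\alpha_t}^2
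+\beta\norm{\sigma_t-\sqrt\eps I_d}_F^2\Bigr]\dd t .
\]
For $\mu,\nu$ in the set $\Ptwo$ of laws with finite second moment, the SBB cost is
\[
\SBB(\mu,\nu)=\inf\{J(X):X_0\sim\mu,\ X_T\sim\nu\}.
\]
We write $m_\mu$ and $\Sigma_\mu$ for the mean and covariance of $\mu$, and
$\mu^G=\N(m_\mu,\Sigma_\mu)$. Gaussian laws may be singular throughout.

On the canonical path space, one requires in addition that the coefficients be
adapted to $X$, and \citet{hlmpt} take $\sigma_t\succeq0$. The infimum is the
same. Indeed, passing to the filtration of $X$ replaces the coefficients by
$\E[\alpha_t\mid\mathcal F^X_t]$ and $(\sigma_t\sigma_t^\top)^{1/2}$, which does
not increase $J$, by Jensen's inequality and
$\Tr\sigma\le\Tr(\sigma\sigma^\top)^{1/2}$. Section~\ref{sec:gaussian} does not
depend on this standard fact, since the control we construct for
Theorem~\ref{thm:projection} already meets both requirements.

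\section{SBB BARYCENTER MODELS}

Given $\mu_1,\dots,\mu_N\in\Ptwo$ and weights $\lambda_i,\lambda_i'\ge0$, not
all zero, a barycenter is a minimizer of
\begin{equation}\label{eq:objective}
\B(\rho)=\sum_{i=1}^N\bigl[\lambda_i\,\SBB(\mu_i,\rho)
+\lambda_i'\,\SBB(\rho,\mu_i)\bigr],\qquad\rho\in\Ptwo .
\end{equation}
This covers the four models of \citet{nguyen}:
\begin{itemize}
\setlength\itemsep{0pt}
\item \emph{Encoder:} $\lambda_i'=0$ for all $i$.
\item \emph{Decoder:} $\lambda_i=0$ for all $i$.
\item \emph{Symmetric:} $\lambda_i=\lambda_i'$ for all $i$.
\item \emph{Markovian:} $N=2$ and $\lambda_1'=\lambda_2=0$.
\end{itemize}

\paragraph{Existence.}
The following result is Theorem~4.1 of \citet{nguyen}.

\begin{theorem}[Existence]\label{thm:existence}
The objective \eqref{eq:objective} attains its infimum on $\Ptwo$.
\end{theorem}

Appendix~\ref{app:existence} gives a direct proof by stopping and time change.
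We do not use this theorem elsewhere.

\section{THE GAUSSIAN CASE}\label{sec:gaussian}

This section compares an arbitrary control with a Gaussian one. The only problem
we have to solve is one-dimensional: start at zero and reach a prescribed second
moment with the least action.

\paragraph{A scalar steering problem.}
A \emph{scalar control} is a process
$Y_t=\int_0^ta_v\dd v+\int_0^ts_v\cdot\mathrm dW_v$, where $a_t\in\R$ and
$s_t\in\R^d$ are progressively measurable and square-integrable for
$\mathrm dt\otimes\PP$. Its action in the direction of a unit vector $u\in\R^d$ is
\[
J_u(Y)=\frac12\,\E\int_0^T\Bigl[a_t^2+\beta\norm{s_t-\sqrt\eps\,u}^2\Bigr]\dd t .
\]
For $b\ge0$, let $r=r(b)$ be the unique positive solution of
\begin{equation}\label{eq:r}
\frac rT-\frac\eps r=\beta(b-r),
\end{equation}
that is, the positive root of $(1+\beta T)r^2-\beta Tb\,r-\eps T$. Define
\begin{equation}\label{eq:f}
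f(b)=\frac\eps2\Bigl(\frac{r^2}{\eps T}-1-\log\frac{r^2}{\eps T}\Bigr)
+\frac\beta2(b-r)^2 .
\end{equation}
The function $f$ is continuous and nonnegative. As $b\to\infty$, we have
$r\to\infty$ and hence $f(b)\to\infty$.

\begin{proposition}[Scalar steering]\label{prop:scalar}
Let $u\in\R^d$ be a unit vector and let $b\ge0$.
\begin{enumerate}
\item[(i)] Every scalar control with $\E Y_T^2=b^2$ satisfies $J_u(Y)\ge f(b)$.
\item[(ii)] There is a scalar control with $Y_T\sim\N(0,b^2)$ and $J_u(Y)=f(b)$.
It generates the same filtration as $u\cdot W$, its drift is centered and adapted
to that filtration, and $s_t$ is a deterministic nonnegative multiple of $u$.
\end{enumerate}
\end{proposition}

A linear regression reduces the $d$-dimensional problem to $d$ scalar ones and
gives the main result.

\begin{theorem}[Gaussian projection]\label{thm:projection}
For all $\beta,\eps,T>0$ and all $\mu,\nu\in\Ptwo$,
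\[
\boxed{\ \SBB(\mu^G,\nu^G)\le\SBB(\mu,\nu).\ }
\]
In particular, $\SBB(\mu^G,\nu)\le\SBB(\mu,\nu)$ whenever
$\nu=\N(m_\nu,\Sigma_\nu)$ with $\Sigma_\nu\succeq0$.
\end{theorem}

The proof also evaluates the left-hand side. For a symmetric matrix $Q\succeq0$,
let $\Tr f(Q)$ denote the sum of $f$ over the eigenvalues of $Q$.

\begin{corollary}[Cost between Gaussians]\label{cor:formula}
If $\mu$ and $\nu$ are Gaussian, then
\begin{equation}\label{eq:formula}
\SBB(\mu,\nu)=\frac{\norm{m_\nu-m_\mu}^2}{2T}
+\min_{\substack{P\in\R^{d\times d},\ Q\succeq0\\ PP^\top+Q^2=\Sigma_\nu}}
\biggl\{\frac{\norm{P-\Sigma_\mu^{1/2}}_F^2}{2T}+\Tr f(Q)\biggr\}.
\end{equation}
\end{corollary}

\begin{corollary}[Gaussian barycenters]\label{cor:barycenter}
If $\mu_1,\dots,\mu_N$ are Gaussian, then $\B(\rho^G)\le\B(\rho)$ for every
$\rho\in\Ptwo$, and the infimum of $\B$ over $\Ptwo$ is attained at a Gaussian
law.
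\end{corollary}

All four statements are proved in Appendix~\ref{app:main}.

\paragraph{Remark.}
The decoder case of Corollary~\ref{cor:barycenter} is Corollary~6.3 of
\citet{nguyen}. They ask whether the encoder barycenter can be chosen Gaussian,
and report an experiment suggesting that it might not.
Corollary~\ref{cor:barycenter} shows that it can. This extension is not special
to our method: their static argument uses that $\nu$ is Gaussian only to identify
a terminal law, so it also adapts to the two-sided inequality.

\section{CONCLUSION}

The Gaussian projection theorem for SBB follows from a regression on the initial
state and a scalar linear-quadratic computation. The same argument gives the cost
between any two Gaussians and a Gaussian minimizer for each barycenter model with
Gaussian inputs. We have not addressed uniqueness of the barycenter.

\appendix
\numberwithin{equation}{section}

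\section{PROOFS OF THE MAIN RESULTS}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

\begin{proof}
Define $k>-1/T$ by $r^2=\eps T(1+kT)$, and put $q_t=k/(1+kt)$ on $[0,T]$. Then
$\dot q=-q^2$, $\int_0^Tq_t\dd t=\log\frac{r^2}{\eps T}$ and
$q_Tr^2=r^2/T-\eps$. Thus \eqref{eq:r} and \eqref{eq:f} become
\begin{equation}\label{eq:q}
\beta+q_T=\frac{\beta b}{r}\ge0,\qquad
2f(b)=q_Tr^2+\beta(b-r)^2-\eps\int_0^Tq_t\dd t .
\end{equation}
For a scalar control $Y$, set $W^u=u\cdot W$ and
$U_t=\int_0^ta_v\dd v+\sqrt\eps\,W^u_t$. The It\^o isometry and It\^o's formula
for $q_tU_t^2$ give
\begin{align*}
\E(Y_T-U_T)^2&=\E\int_0^T\norm{s_t-\sqrt\eps\,u}^2\dd t,\\
q_T\,\E U_T^2&=\E\int_0^T\bigl[2q_tU_ta_t-q_t^2U_t^2+\eps q_t\bigr]\dd t .
\end{align*}
The stochastic integral omitted from the second line has mean zero, because
$q_t$ and $\E U_t^2$ are bounded. Completing the square,
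\begin{equation}\label{eq:square}
2J_u(Y)=\E\int_0^T(a_t-q_tU_t)^2\dd t+q_T\,\E U_T^2+\beta\,\E(Y_T-U_T)^2
-\eps\int_0^Tq_t\dd t .
\end{equation}

\medskip\noindent\textbf{Part (i).}
Let $z=(\E U_T^2)^{1/2}$. The triangle inequality in $L^2$ gives
$\E(Y_T-U_T)^2\ge(b-z)^2$. By the first identity in \eqref{eq:q},
\[
q_Tz^2+\beta(b-z)^2=q_Tr^2+\beta(b-r)^2+(\beta+q_T)(z-r)^2
\ge q_Tr^2+\beta(b-r)^2 .
\]
Hence the right-hand side of \eqref{eq:square} is at least $2f(b)$.

\medskip\noindent\textbf{Part (ii).}
Put
\[
M_t=\sqrt\eps\int_0^t\frac{\mathrm dW^u_v}{1+kv},\qquad
a_t=kM_t,\qquad s_t=\sqrt\eps\,(1+q_t/\beta)\,u .
\]
The product rule gives $U_t=(1+kt)M_t$, so $a_t=q_tU_t$. Since
$\E M_T^2=\eps T/(1+kT)$, we have $U_T\sim\N(0,r^2)$. Moreover
$Y_t-U_t=kM_t/\beta$, so
\[
Y_t=(1+q_t/\beta)\,U_t,\qquad Y_T=\frac br\,U_T\sim\N(0,b^2).
\]
Thus $\E(Y_T-U_T)^2=(b-r)^2$, and \eqref{eq:square} equals $2f(b)$. Finally, $q$
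is either zero or strictly decreasing, so \eqref{eq:q} gives $1+q_t/\beta>0$ for
$t<T$. Hence the continuous processes $Y$, $M$ and $W^u$ generate the same
filtration.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:projection}}\label{app:projection}

\begin{proof}
Let $X$ be any control from $\mu$ to $\nu$. We bound $J(X)$ from below, and then
construct a control from $\mu^G$ to $\nu^G$ whose action equals the bound.

\medskip\noindent\textbf{Part 1.}
Let $\Pi$ be the orthogonal projection of $L^2(\PP)$ onto the span of the
constant $1$ and the coordinates of $X_0$. We apply it to vectors coordinatewise.
Write
\[
X_T=\ell(X_0)+R,\qquad \ell(X_0)=\Pi X_T,
\]
so that $\ell$ is affine, and $R$ is centered and uncorrelated with $X_0$. The
range of $\Pi$ is finite-dimensional and consists of $\mathcal F_0$-measurable
variables. Therefore $\Pi\alpha_t$ is progressively measurable, $\Pi$ commutes
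with time integrals, and $\Pi\int_0^T\sigma_t\dd W_t=0$. It follows that
\[
\ell(X_0)-X_0=\int_0^T\Pi\alpha_t\dd t,\qquad
R=\int_0^T(\alpha_t-\Pi\alpha_t)\dd t+\int_0^T\sigma_t\dd W_t .
\]
Choose orthonormal eigenvectors $u_1,\dots,u_d$ of $\Cov(R)$, with eigenvalues
$b_1^2,\dots,b_d^2$, where $b_j\ge0$. Let $Y^j$ be the scalar control with
$a_t=u_j\cdot(\alpha_t-\Pi\alpha_t)$ and $s_t=\sigma_t^\top u_j$. Its terminal
value $u_j\cdot R$ has second moment $b_j^2$. By Pythagoras' theorem, followed by
Cauchy--Schwarz and Proposition~\ref{prop:scalar}(i),
\begin{equation}\label{eq:lower}
J(X)=\frac12\,\E\int_0^T\norm{\Pi\alpha_t}^2\dd t+\sum_{j=1}^dJ_{u_j}(Y^j)
\ \ge\ \frac{\E\norm{\ell(X_0)-X_0}^2}{2T}+\sum_{j=1}^df(b_j).
\end{equation}

\medskip\noindent\textbf{Part 2.}
Take $\tilde X_0\sim\mu^G$ and an independent Brownian motion $\tilde W$. Let
$\tilde Y^j$ be the control of Proposition~\ref{prop:scalar}(ii) for
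$(u_j,b_j)$, driven by $\tilde W$. These controls are independent, because the
Brownian motions $u_j\cdot\tilde W$ are. Set
\begin{equation}\label{eq:competitor}
\tilde X_t=\tilde X_0+\frac tT\bigl(\ell(\tilde X_0)-\tilde X_0\bigr)
+\sum_{j=1}^d\tilde Y^j_t\,u_j .
\end{equation}
This control generates the same filtration as $(\tilde X_0,\tilde W)$, and its
volatility is symmetric and positive semidefinite. It is therefore admissible in
the canonical formulation too.

The terminal value $\tilde X_T$ is the sum of $\ell(\tilde X_0)$ and an
independent $\N(0,\Cov(R))$ vector. It is Gaussian, with the mean and covariance
of $\ell(X_0)+R$, so $\tilde X_T\sim\nu^G$. The drifts of the $\tilde Y^j$ are
centered and independent of $\tilde X_0$, so the action has no cross terms:
\[
J(\tilde X)=\frac{\E\norm{\ell(\tilde X_0)-\tilde X_0}^2}{2T}+\sum_{j=1}^df(b_j).
\]
Since $\ell$ is affine and $\tilde X_0$ has the first two moments of $X_0$, this
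is the right-hand side of \eqref{eq:lower}. Hence
$\SBB(\mu^G,\nu^G)\le J(\tilde X)\le J(X)$. Taking the infimum over $X$ proves
the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:formula}}

\begin{proof}
The minimum in \eqref{eq:formula} exists, since the constraint set is nonempty
and compact and the objective is continuous. Given a control from $\mu$ to $\nu$,
write $\ell(x)=m_\nu+A(x-m_\mu)$ in Part~1 above, and put $P=A\Sigma_\mu^{1/2}$
and $Q=\Cov(R)^{1/2}$. Then $PP^\top+Q^2=\Sigma_\nu$ and
\[
\E\norm{\ell(X_0)-X_0}^2=\norm{m_\nu-m_\mu}^2+\norm{P-\Sigma_\mu^{1/2}}_F^2 ,
\]
so \eqref{eq:lower} gives ``$\ge$'' in \eqref{eq:formula}.

Conversely, let $(P,Q)$ be feasible, and let $(u_j,b_j)$ be orthonormal
eigenpairs of $Q$. In \eqref{eq:competitor}, replace the pair
$(\tilde X_0,\ell(\tilde X_0))$ by $(m_\mu+\Sigma_\mu^{1/2}\xi,\ m_\nu+P\xi)$,
where $\xi\sim\N(0,I_d)$ is known at time $0$ and independent of $\tilde W$. As
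in Part~2, this is a control from $\mu$ to $\nu$, and its action is the
expression in \eqref{eq:formula} at $(P,Q)$. (Applying Parts~1 and~2 to it gives
a canonical control with no larger action.)
\end{proof}

\subsection{Proof of Corollary~\ref{cor:barycenter}}

\begin{proof}
Theorem~\ref{thm:projection}, applied to each term, gives
$\B(\rho^G)\le\B(\rho)$. Hence there is a minimizing sequence
$\rho_n=\N(m_n,S_n)$, and the infimum is finite by \eqref{eq:formula}. For each
term of $\B(\rho_n)$ with positive weight, choose an optimal pair $(P_n,Q_n)$ in
\eqref{eq:formula}. Such a term stays bounded. Since $f\ge0$ and $f(b)\to\infty$,
the sequences $m_n$ and $Q_n$ are bounded. The sequences $P_n$ and $S_n$ are
bounded as well:
\begin{itemize}
\item For a term $\SBB(\rho_n,\mu_i)$, we have $P_nP_n^\top\preceq\Sigma_{\mu_i}$,
and $P_n-S_n^{1/2}$ is bounded.
\item For a term $\SBB(\mu_i,\rho_n)$, the difference $P_n-\Sigma_{\mu_i}^{1/2}$
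is bounded, and $S_n=P_nP_n^\top+Q_n^2$.
\end{itemize}
Pass to a subsequence along which $(m_n,S_n)\to(m,S)$ and all the chosen pairs
converge. The constraint and the objective in \eqref{eq:formula} pass to the
limit, so $\B(\N(m,S))\le\lim_n\B(\rho_n)=\inf\B$.
\end{proof}

\section{EXISTENCE FOR GENERAL INPUTS}\label{app:existence}

This appendix is independent of Appendix~\ref{app:main}. Part~1 below is the
compactness argument of \citet{nguyen}. Part~3 is the time change of
\citet[Lemma~4.1]{hlmpt}, applied at both endpoints. The first yields only weak
convergence, while the second needs convergence in $W_2$. Part~2 connects them.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $c=\beta\eps dT/2$ be the action of a constant process. A straight line from
$X_0$ to $X_T$ has action $\E\norm{X_T-X_0}^2/(2T)+c$, so $\B$ is finite.

\medskip\noindent\textbf{Part 1.}
The Cauchy--Schwarz and Doob inequalities give
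$\E\sup_t\norm{X_t-X_0}^2\le C(1+J(X))$, with $C=C(\beta,\eps,d,T)$. Hence
$\E\sup_t\norm{X_t}^2$ is bounded in terms of $J(X)$ and the second moment of
either endpoint. A minimizing sequence for $\B$ therefore has bounded second
moments, and a subsequence converges weakly to some $\rho\in\Ptwo$. To see that
$\rho$ is a minimizer, apply the following claim to nearly optimal controls for
each term of positive weight, along a subsequence on which all these terms
converge.

\smallskip
\emph{Claim.} Let $X^n$ be controls from $\pi_n$ to $\pi_n'$, and let
$S_n=\sup_t\norm{X^n_t}$. If $\sup_n\E S_n^2<\infty$, $J(X^n)\to L$, and
$\pi_n\to\pi$, $\pi_n'\to\pi'$ weakly, then $\SBB(\pi,\pi')\le L$.

\medskip\noindent\textbf{Part 2.}
We reduce the claim to the case of convergence in $W_2$. Along a subsequence,
$(X_0^n,X_T^n,S_n)$ converges in law to some $(Z_0,Z_T,S)$, with
$\norm{Z_0},\norm{Z_T}\le S$ and $\E S^2<\infty$. Take $K\ge1$ with
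$\PP(S=K)=0$, and put $\eta_K=\E[S^2\one_{S\ge K}]$. Let $\tau$ be the first
time at which $\norm{X^n_t}\ge K$, with $\tau=\infty$ if there is none. The
control $X^{n,K}_t=\one_{\tau>0}X^n_{t\wedge\tau}$ is bounded by $K$ and equals
$X^n$ on $\{S_n<K\}$. Its coefficients are those of $X^n$ before $\tau$ and zero
afterwards. Hence
\[
\limsup_nJ(X^{n,K})\le L+c\,\PP(S\ge K)\le L+c\,\eta_K .
\]
For $t\in\{0,T\}$, the variables $X^n_t\one_{S_n<K}$ are uniformly bounded and
converge in law to $Z_t\one_{S<K}$, so their laws converge in $W_2$. In $L^2$,
they lie within $K\,\PP(S_n\ge K)^{1/2}$ of $X_t^{n,K}$, and their limit lies
within $\sqrt{\eta_K}$ of $Z_t$. Thus
\[
\limsup_nW_2\bigl(\Law(X^{n,K}_t),\Law(Z_t)\bigr)\le2\sqrt{\eta_K}.
\]
Since $\eta_K\to0$ as $K\to\infty$, we may replace $X^n$ by a diagonal sequence
and assume that $\pi_n\to\pi$ and $\pi'_n\to\pi'$ in $W_2$, with
$\limsup_nJ(X^n)\le L$.

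\medskip\noindent\textbf{Part 3.}
Fix $\theta\in(0,1)$ and let $\delta=(1-\theta)T/2$. Using independent uniform
variables adjoined to $\mathcal F_0$, choose $V\sim\pi$ optimally coupled with
$X^n_0$, and $V'\sim\pi'$ optimally coupled with $X^n_T$. Move in a straight line
from $V$ to $X_0^n$ on $[0,\delta]$. Then follow $X^n$ at speed $1/\theta$, which
multiplies its drift by $1/\theta$ and its volatility by $1/\sqrt\theta$.
Finally, move in a straight line to $V'$ on $[T-\delta,T]$. By Minkowski's
inequality, the action of the middle piece is
\[
\frac1{2\theta}\,\E\int_0^T\Bigl[\norm{\alpha^n_t}^2
+\beta\norm{\sigma^n_t-\sqrt{\theta\eps}\,I_d}_F^2\Bigr]\dd t
\le\frac1\theta\Bigl(\sqrt{J(X^n)}+(1-\sqrt\theta)\sqrt c\Bigr)^2 .
\]
The two straight pieces add
$[W_2^2(\pi,\pi_n)+W_2^2(\pi_n',\pi')]/(2\delta)+(1-\theta)c$. Letting
$n\to\infty$ and then $\theta\uparrow1$ gives $\SBB(\pi,\pi')\le L$.
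\end{proof}

\end{document}
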